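# Multiple-Arm Identification in Few Rounds: Fibonacci and Pell Laws for the Error Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chen, Zhang and Zhou (2017) showed that adaptive sampling helps to find $K$ of $n$ arms with aggregate regret at most $\epsilon$. We ask how much of this benefit survives when a fixed budget of pulls must be spent in $R$ rounds, measuring performance by the exponential decay rate of the failure probability. We introduce a hardness parameter $G_R$ and give a simple algorithm whose rate is $\Omega(1/(G_R R^2\log n))$ on every instance. We also prove that no $R$-round algorithm has rate above $O(1/G_R)$, even if it knows the means up to relabelling. For Bernoulli means in $[1/4,3/4]$, this lower bound covers every instance of exact identification, and it covers aggregate regret under a regularity condition.

Elimination in $R$ rounds loses a factor $n^{1/R}$ in the rate. We show that, up to logarithms, the optimal loss is $n^{1/(F_{R+2}-1)}$, where $F_j$ is the $j$-th Fibonacci number. Thus $\Theta(\log\log n)$ rounds are necessary and sufficient for a polylogarithmic loss. When $K=\Theta(n)$ and $K\epsilon\ge1$, a Pell recurrence takes over and the number of rounds is $\Theta(\log\log\epsilon^{-1})$.

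## 1 Introduction

A crowdsourcing platform that screens workers with test questions usually sends out a batch, waits for the answers, and only then decides whom to test further. Comparisons of website designs are often run in the same way. Each round takes time, so one would like to know how many rounds are needed to obtain the accuracy of a fully sequential experiment.

Formally, there are $n$ arms with rewards in $[0,1]$ and means $\theta_1\ge\dots\ge\theta_n$, presented in an unknown order. Fix $1\le K<n$ and $\epsilon\in[0,1]$. Following Zhou, Chen and Li (2014), the *aggregate regret* of a set $T$ of $K$ arms is
$$\mathrm{Reg}(T)=\frac1K\Big(\sum_{i\le K}\theta_i-\sum_{i\in T}\theta_i\Big).$$
An algorithm *fails* if its output has $\mathrm{Reg}(T)>\epsilon$. The case $\epsilon=0$ is exact identification, and there we assume $\theta_K>\theta_{K+1}$.

An *$R$-round algorithm* chooses all the pulls of a round before seeing their rewards, and makes at most $B$ pulls in total. The sizes of the rounds may be chosen adaptively, and $R=\infty$ means no restriction. The *error exponent* of an algorithm is $\liminf_{B\to\infty}B^{-1}\ln(1/p_B)$, where $p_B$ is its largest failure probability over relabellings of the arms.

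Chen et al. (2017) introduced a hardness parameter $H^{(t,\epsilon)}$ for aggregate regret, together with an accept/reject algorithm that takes $O(\log\epsilon^{-1})$ rounds. They singled out instances with evenly spread means, and their experiments plot the failure probability against the budget. We ask how fast that probability can decay when only $R$ rounds are allowed.

Accepting and rejecting arms gives the right worst-case answer for $R\le2$, but from three rounds on one can do polynomially better. An arm that was misjudged in one round tends to reveal itself in the next, because its empirical mean jumps. Our algorithm therefore gives extra pulls both to arms near the empirical boundary and to arms whose estimates have just changed.

### 1.1 Summary of Main Results

Let $\Delta_i=\theta_i-\theta_{K+1}$ for $i\le K$ and $\Delta_i=\theta_K-\theta_i$ for $i>K$. As in Chen et al. (2017), let $t\le K-1$ be the largest integer with $t\Delta_{K-t}\le K\epsilon$ and $t\Delta_{K+t+1}\le K\epsilon$, and put
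$$\Psi=\max\{\epsilon,\min(\Delta_{K-t},\Delta_{K+t+1})\},\qquad H^{(t,\epsilon)}=\sum_{i}\max\{\Delta_i,\Psi\}^{-2}.$$
Let $x_1\le\dots\le x_n$ be the gaps $\Delta_i$ in increasing order. We write
$$\eta=K\epsilon,\qquad y_d=\max\{x_d,\ \Psi,\ \eta/d\},\qquad \psi=\min_{d\in[n]} y_d,\qquad f(z)=z\max\{z,\eta\}.$$
Note that $0<\psi\le y_n\le1$. Our hardness parameter for unlimited adaptivity is
$$G_\infty=\max_{d\in[n]}\frac{d}{f(y_d)} .$$
Since $d/f(y_d)\le d/y_d^2\le\sum_{j\le d}\max\{x_j,\Psi\}^{-2}$, we always have $G_\infty\le H^{(t,\epsilon)}$.

A *chain* is a sequence $d_1,\dots,d_{R+2}\in[n]$ with $d_1=n$ and $d_{R+2}=d_{R+1}$. Its *value* is
$$\min_{1\le r\le R}\ \frac{d_r}{d_{r+2}\,y_{d_{r+1}}^2}. \tag{1}$$
We define $G_R$ as the larger of $G_\infty$ and the maximum value of a chain.

Intuitively, a chain describes noise that keeps a few decisive arms hidden among $d_r$ look-alikes at the start of round $r$. If only the decisive arms were disguised, their jumps would expose them. So in round $r$ the noise must move $d_{r+2}$ arms by about $y_{d_{r+1}}$, while each of them receives a $1/d_r$ share of the pulls.

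Our first result is an algorithm. Let $L=1+\ln(n/\max\{1,K\epsilon\})$. The constants $c_0,C_0>0$ below are universal.

**Theorem 1.** *For every instance, every finite $R$ and every $B\ge2nR$, Algorithm 1 uses $R$ rounds and at most $B$ pulls, and fails with probability at most*
$$2^{nR/2}\exp\Big(-\frac{c_0B}{R^2L\,G_R}\Big).$$

Our second result says how fast $G_R$ approaches $G_\infty$. Set $a_{-1}=a_0=b_{-1}=b_0=0$ and
$$a_r=a_{r-1}+a_{r-2}+1,\qquad b_r=2b_{r-1}+b_{r-2}+1 .$$
Then $a_R=F_{R+2}-1$ grows like $\varphi^R$, where $\varphi$ is the golden ratio, and $b_R$ grows like $(1+\sqrt2)^R$. Chen et al. call an instance *$c$-spread* if every $|\theta_i-\theta_j|$ is within a factor $c$ of $|i-j|/n$.

**Theorem 2.**

*(a) Every instance has $G_R\le n^{1/a_R}G_\infty$. For $\epsilon=0$ and all $n,K$, some instance with means in $[1/4,3/4]$ attains this bound for all $R$, up to a universal constant.*

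*(b) If $K\epsilon\ge1$, every instance has $G_R\le (n/(K\epsilon))^{1/(2b_R)}G_\infty$. If moreover $K=\Theta(n)$ and $K\le n/2$, every $O(1)$-spread instance has*
$$G_\infty=\Theta(\epsilon^{-1}),\qquad G_R=\Theta\big(\epsilon^{-1-1/(2b_R)}\big).$$

A matching lower bound needs some assumption, since no algorithm can fail when all means are equal. We assume that at each scale $z$, mistakes on about $\eta/z$ arms suffice to cause failure.

**Definition 1.** An instance is *$\kappa$-regular* ($\kappa\ge1$) if for every $z\in[\psi,y_n]$ there are sets $P\subseteq[K]$ and $Q\subseteq[n]\setminus[K]$ such that:

- $|P|+|Q|\le\kappa\max\{1,\eta/z\}$;
- all arms in $P\cup Q$ have gap at most $\kappa z$;
- every $K$-set that is disjoint from $P$, or contains $Q$, has aggregate regret above $\epsilon$.

Every instance of exact identification is $2$-regular, and spread instances are $O(1)$-regular for small $\epsilon$ (Lemma 1).

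**Theorem 3.** *Consider a $\kappa$-regular instance with Bernoulli rewards and means in $[1/4,3/4]$, and let $R\in\{1,2,\dots,\infty\}$. Every $R$-round algorithm with budget $B$, even one that knows the multiset of means, fails on some relabelling with probability at least*
$$(2\cdot n!)^{-2}\exp\big(-C_0\kappa^4B/G_R\big).$$

On such instances with $\kappa=O(1)$, the optimal $R$-round exponent is therefore $1/G_R$ up to a factor $O(R^2L)$. The table shows the resulting rates, with logarithms omitted.

| Rounds | 1 | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
| Loss in the elimination bound, $\epsilon=0$ | $n$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/5}$ | $1$ |
| Optimal worst-case loss, $\epsilon=0$ | $n$ | $n^{1/2}$ | $n^{1/4}$ | $n^{1/7}$ | $n^{1/12}$ | $1$ |
| Optimal exponent, spread instances of Theorem 2(b) | $\epsilon^{3/2}$ | $\epsilon^{7/6}$ | $\epsilon^{17/16}$ | $\epsilon^{41/40}$ | $\epsilon^{99/98}$ | $\epsilon$ |

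In particular, $(1+o(1))\log_\varphi\log n$ rounds are necessary and sufficient to lose only a $\mathrm{polylog}(n)$ factor in exact identification. On spread instances, $(1+o(1))\log_{1+\sqrt2}\log\epsilon^{-1}$ rounds are necessary and sufficient to lose only a $\mathrm{polylog}(\epsilon^{-1})$ factor.

These are results about exponents. Theorem 1 becomes informative once $B$ is of order $nR^3LG_R$, and we claim no improvement at constant failure probability.

### 1.2 Comparison with Related Work

**Aggregate regret.** Zhou et al. (2014) settled the worst-case sample complexity. The bound of Chen et al. (2017), with the confidence level tuned to the budget, gives the exponent $\Omega(1/H^{(t,\epsilon)})$. Balagopalan et al. (2026) give a general conversion from fixed confidence to fixed budget. Theorems 1 and 2 give the exponent $\Omega(1/(G_\infty\log n\,(\log\log n)^2))$ in $O(\log\log n)$ rounds. The parameter $G_\infty$ can be far smaller than $H^{(t,\epsilon)}$: the latter is at least $n$, whereas in Theorem 2(b) the former is of order $1/\epsilon$ for all $n$.

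**Fixed budget.** For $\epsilon=0$, $G_\infty$ is the familiar parameter $\max_d d/x_d^2$. The exponent $\Omega(1/(G_\infty\log n))$ is attained in $n-1$ rounds by Bubeck, Wang and Viswanathan (2013). For $K=1$ it is attained by Audibert, Bubeck and Munos (2010), who also prove a lower bound over relabellings, and in $\lceil\log_2n\rceil$ rounds by Karnin, Koren and Somekh (2013). The logarithm cannot be removed in general (Carpentier and Locatelli, 2016). Zhao et al. (2023) treat $K=1$ with $\epsilon>0$. Degenne (2023), Goldberger (2026), and Khair and Komiyama (2026) study finer properties of the exponent.

**Few rounds.** Agarwal et al. (2017) show that about $\log^*n$ rounds suffice for worst-case guarantees. The closest instance-dependent result we know is due to Karpov and Zhang (2020). Their $R$-round algorithm for exact identification has exponent $\Omega(1/(R\,n^{1/R}\sum_i\Delta_i^{-2}))$. We improve the power of $n$ for every $R\ge3$, already for $K=1$. Tao, Zhang and Zhou (2019) show that nearly logarithmically many rounds are needed for near-optimal instance-dependent budgets at constant failure probability. Our results show that this barrier does not extend to the exponent.

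**Techniques.** Sampling in inverse proportion to empirical rank is due to Abbasi-Yadkori et al. (2018). Lower bounds that feed the algorithm altered or time-varying rewards appear in Simchowitz, Jamieson and Recht (2017) and Komiyama, Tsuchiya and Honda (2022). Lemma 7 uses reservoir sampling (see Vitter, 1985).

The next lemma verifies regularity. Part (b) covers spread instances ($p=1$) and the Synthetic-$p$ family of Chen et al. (2017).

**Lemma 1.** *(a) If $K\epsilon<\theta_K-\theta_{K+1}$, the instance is $2$-regular.*

*(b) Fix $p>0$. Suppose that $\min\{K,n-K\}=\Omega(n)$ and that the $j$-th arm on either side of the boundary has gap $\Theta((j/n)^p)$. If $\epsilon$ is below a suitable constant, the instance is $O(1)$-regular.*

*Proof.* For (a), take $P=\{K\}$ and $Q=\{K+1\}$.

For (b), let $\tau=(\theta_K+\theta_{K+1})/2$. Every $K$-set $T$ satisfies
$$K\,\mathrm{Reg}(T)=\sum_{i\in T\triangle[K]}|\theta_i-\tau|\ge\frac12\sum_{i\in T\triangle[K]}\Delta_i .$$
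So it suffices that $P$ and $Q$ each have total gap above $2\eta$.

We have $y_d=\Omega(\max\{(d/n)^p,n\epsilon/d\})$, and hence $\psi=\Omega(\max\{n^{-p},\epsilon^{p/(p+1)}\})$. Given $z\in[\psi,y_n]$, let $j=\min\{K,n-K,\lceil Anz^{1/p}\rceil\}$ for a large constant $A$. On each side, the arms at distance between $j/2$ and $j$ from the boundary have gaps $\Theta(z)$. Their total gap is $\Omega(n(j/n)^{p+1})$, which exceeds $2\eta$ when $A$ is large and $\epsilon$ is small. A minimal subset with total gap above $2\eta$ has $O(1+\eta/z)$ arms. ∎

## 2 An $R$-Round Algorithm for $\epsilon$-top-$K$ Arms

> **Algorithm 1: RankAndJump$(n,K,\epsilon,R,B)$**
>
> 1. Set $\beta=B/(6R^2L)$ and $w_1(i)=1/n$ for every arm $i$.
> 2. For $r=1,\dots,R$:
>    - Pull each arm $i$ exactly $\lceil\beta w_r(i)\rceil$ times. Let $\hat\theta_r(i)$ be the mean of these pulls alone.
>    - Sort the arms by decreasing $\hat\theta_r$, breaking ties arbitrarily. If arm $i$ is in position $k$, let $\rho_r(i)=\max\{k-K,\ K+1-k\}$.
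>    - Let $s_r(i)=w_{r-1}(i)\big(\hat\theta_r(i)-\hat\theta_{r-1}(i)\big)^2$, with $s_1(i)=0$.
>    - With the convention $0/0=0$, set
> $$w_{r+1}(i)=w_r(i)+\frac1{\max\{\rho_r(i),\eta\}}+\frac{s_r(i)}{\sum_js_r(j)} .$$
> 3. Return the $K$ arms with the largest $\hat\theta_R$.

Define the errors and their weighted sums of squares by
$$\xi_r(i)=\hat\theta_r(i)-\theta_i,\qquad e_i=\sum_{r\le R}w_r(i)\xi_r(i)^2,\qquad E=\sum_ie_i .$$
We derive Theorem 1 from the following deterministic statement.

**Theorem 4.** *If $E\le2^{-13}/G_R$, the output of Algorithm 1 has aggregate regret at most $\epsilon$.*

The proof follows an under-sampled arm backwards in time. Such an arm was ranked far from the boundary in the previous round. One possibility is that many other arms had large errors, and then we pass to one of them. Otherwise its own error was large, and the jump term in the weights constrains what happened one round earlier. In both cases we obtain one more link of a chain (Lemma 5). Section 2.1 carries this out, and Section 2.2 bounds the probability that $E$ is large.

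### 2.1 Correctness of Algorithm 1

Throughout this subsection, $G=G_R$ and $E\le2^{-13}/G$. Let $d_*$ satisfy $y_{d_*}=\psi$, and put
$$g_i=\max\{\Delta_i,\psi\},\qquad N(z)=|\{i:g_i\le z\}|,\qquad D_r(i)=1/w_r(i).$$
Note that $D_r(i)\le n$ is nonincreasing in $r$, and that $d\le Gf(y_d)$ for all $d\in[n]$.

**Lemma 2.**

*(a) For $d\ge d_*$, $y_d$ is the $d$-th smallest of the $g_i$.*

*(b) For $z\ge\psi$, we have $\eta\le\eta/\psi\le d_*\le N(z)\le Gf(z)$.*

*(c) There are at most $\eta/\psi$ disjoint pairs $(i,j)$ with $i\le K<j$ and $\theta_i-\theta_j<\psi$.*

*Proof.* Each of $x_{d_*}$, $\Psi$ and $\eta/d_*$ is at most $\psi$. Hence $y_d=\max\{x_d,\psi\}$ for $d\ge d_*$, which is (a). The same facts and $\psi\le1$ give the first three inequalities of (b). For the last one, take $d=N(z)$. Then $y_d\le z$ by (a), so $d\le Gf(z)$.

In (c), both arms of each pair have gap below $\psi$. There are three cases.

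- If $\psi=\epsilon$, there are at most $K=\eta/\psi$ pairs.
- If $\psi=\Psi>\epsilon$, then $\psi\le\Delta_{K-t}$, so there are at most $t\le\eta/\psi$ pairs.
- If $\psi>\Psi$ and exactly $d\ge1$ arms have gap below $\psi$, then $y_d\ge\psi$ forces $\eta/d\ge\psi$. ∎

**Lemma 3.** *For every arm $i$ and round $r$, at least $\rho_r(i)$ arms $j$ satisfy $g_j\le g_i+|\xi_r(i)|+|\xi_r(j)|$.*

*Proof.* Suppose that $i$ is in position $K+\rho_r(i)$; the other side is symmetric. Then at least $\rho_r(i)$ arms $j>K$, possibly including $i$, have $\hat\theta_r(j)\ge\hat\theta_r(i)$. Since $\theta_i\ge\theta_K-\Delta_i$, each of them has $\Delta_j\le\Delta_i+|\xi_r(i)|+|\xi_r(j)|$. Finally, $g_i$ is at least both $\Delta_i$ and $\psi$. ∎

The function $z^2/f(z)$ equals $z/\eta$ for $z<\eta$ and $1$ for $z\ge\eta$. In particular, it is nondecreasing.

**Definition 2.** A pair $(i,z)$ with $z\ge g_i$ is *cheap* if $e_i<2^{-12}z^2/(Gf(z))$. Arm $i$ is *neglected in round $r$*, with witness $z$, if $(i,z)$ is cheap and $D_r(i)\ge256\,Gf(z)$.

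An arm neglected in some round is neglected in all earlier rounds, with the same witness.

**Lemma 4.**

*(a) Let $I$ be a set of arms, with a number $z_i\ge g_i$ for each $i\in I$. If no pair $(i,z_i)$ is cheap, then $\sum_{i\in I}z_i\le\eta/2$.*

*(b) If $(i,z)$ is cheap and $|\xi_r(i)|\ge z/4$, then $i$ is neglected in round $r$ with witness $z$.*

*(c) Let $i$ be neglected in round $r$ with witness $z$, and let $d=\lfloor D_r(i)/8\rfloor$. Then $D_r(i)\le9d$, $d>d_*$ and $y_d>4z$.*

*Proof.* (a) We have $\sum_{i\in I}z_i^2/f(z_i)\le2^{12}GE\le1/2$. So each term is below $1$ and equals $z_i/\eta$.

(b) We have $D_r(i)\ge\xi_r(i)^2/e_i\ge z^2/(16e_i)>256\,Gf(z)$.

(c) By Lemma 2(b), $D_r(i)\ge256$. Hence
$$d\ge D_r(i)/9>16\,Gf(z)\ge Gf(4z)\ge N(4z)\ge d_* .$$
Lemma 2(a) now gives $y_d>4z$. ∎

We keep track of partial chains with the following functions of $m\in[n]$, where $\max\emptyset=0$:
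$$\Phi_1(m)=n,\qquad \Phi_{r+1}(m)=\max\{d\in[n]:\ 2G\,m\,y_d^2\le\Phi_r(d)\}.$$
They satisfy
$$\Phi_R(m)<2G\,m\,y_m^2\qquad\text{for all }m\in[n]. \tag{2}$$
Indeed, suppose that (2) fails for some $m$. Put $d_{R+2}=d_{R+1}=m$ and $d_r=\Phi_r(d_{r+1})$ for $r=R,\dots,1$. Descending in $r$, we get $d_r\ge2G\,d_{r+2}\,y_{d_{r+1}}^2>0$, and $d_1=n$. This is a chain of value at least $2G$, contradicting the definition of $G$.

The next lemma is the key step.

**Lemma 5.** *Let $i$ be neglected in round $r\le R$, let $d=\lfloor D_r(i)/8\rfloor$, and let $m\le D_r(i)$ be a positive integer. If $r\ge2$, assume also that*
$$|\xi_{r-1}(i)|<y_d/4\qquad\text{or}\qquad m\,w_{r-1}(i)\,\xi_{r-1}(i)^2\le E. \tag{3}$$
*Then $\Phi_r(m)\ge d$.*

*Proof.* We use induction on $r$. The case $r=1$ is trivial. Assume the lemma for round $r$, and let $i,d,m$ satisfy its hypotheses for round $r+1$, with witness $z$. Since $144E\le1/(2G)$, it suffices to prove
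$$m\,y_d^2\le144\,E\,\Phi_r(d). \tag{4}$$

*Case 1: $|\xi_r(i)|<y_d/4$.* The weight update gives $\max\{\rho_r(i),\eta\}\ge D_{r+1}(i)\ge8d$. As $d>d_*\ge\eta$, we get $\rho_r(i)\ge8d$. Also $g_i\le z<y_d/4$. By Lemma 3, at least $8d$ arms $j$ have $g_j<y_d/2+|\xi_r(j)|$.

By Lemma 2(a), at least $7d$ of these have $g_j\ge y_d$, and therefore
$$|\xi_r(j)|\ge g_j/2\ge y_d/2 .$$
By Lemma 4(a), the pair $(j,g_j)$ is cheap for all but at most $\eta/\psi\le d$ of them. Among the remaining $6d$ or more, choose $j$ with $e_j\le E/(6d)$.

By Lemma 4(b), arm $j$ is neglected in round $r$, and $D_r(j)\ge Gf(y_d)\ge d$. Since $de_j\le E$, the induction hypothesis applies to $j$ with $d$ in the role of $m$. It gives
$$\Phi_r(d)\ge\frac{D_r(j)}9\ge\frac{y_d^2}{36e_j}\ge\frac{d\,y_d^2}{6E}.$$
As $m\le9d$, inequality (4) follows.

*Case 2: $|\xi_r(i)|\ge y_d/4$.* Now the second alternative in (3) holds, so $my_d^2\le16E\,D_r(i)$. Arm $i$ is neglected in round $r$. Put $d'=\lfloor D_r(i)/8\rfloor$. Since $D_r(i)\le9d'$, inequality (4) will follow from $\Phi_r(d)\ge d'$.

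That is the conclusion of the induction hypothesis for arm $i$, with $d\le D_r(i)$ in the role of $m$. It remains to check (3). We may assume that $r\ge2$ and $|\xi_{r-1}(i)|\ge y_{d'}/4$.

We must have $|\xi_r(i)|\le y_{d'}/8$. Otherwise
$$e_i>\frac{y_{d'}^2}{64\cdot9d'}\ge\frac{y_{d'}^2}{576\,Gf(y_{d'})}\ge\frac{z^2}{576\,Gf(z)},$$
although $(i,z)$ is cheap. So the estimate of arm $i$ has jumped by at least $|\xi_{r-1}(i)|/2$, and
$$s_r(i)\ge w_{r-1}(i)\xi_{r-1}(i)^2/4 .$$
Because the weights increase with $r$, we also have $\sum_js_r(j)\le2E$. Therefore
$$\frac1{8d}\ge w_{r+1}(i)\ge\frac{s_r(i)}{\sum_js_r(j)}\ge\frac{w_{r-1}(i)\xi_{r-1}(i)^2}{8E}.$$
This is the second alternative in (3), as required. ∎

*Proof of Theorem 4.* Let $T$ be the output, and pair the arms of $[K]\setminus T$ with those of $T\setminus[K]$. Then $K\,\mathrm{Reg}(T)$ is the sum of the differences of means within the pairs. By Lemma 2(c), the pairs with difference below $\psi/2$ contribute at most $\eta/2$.

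From each other pair, take the arm $i$ with the larger $|\xi_R(i)|$, and put $z_i=4|\xi_R(i)|$. The pair was inverted in round $R$, so its difference is at most $z_i/2$. The difference is also at least $\max\{\Delta_i,\psi/2\}$, so $z_i\ge g_i$. It suffices to show that $\sum z_i\le\eta$. By Lemma 4(a), the arms for which $(i,z_i)$ is not cheap contribute at most $\eta/2$ to this sum.

Now let $(i,z_i)$ be cheap. By Lemma 4(b), arm $i$ is neglected in round $R$. Put $m=\min\{\lfloor E/e_i\rfloor,N(z_i)\}$. Then $1\le m\le D_R(i)$, $me_i\le E$ and $y_m\le\max\{z_i,\eta/m\}$. Lemma 5 and (2) give
$$\frac{z_i^2}{144e_i}\le\frac{D_R(i)}9\le\Phi_R(m)<2Gm\max\{z_i,\eta/m\}^2 .$$
If $z_i\ge\eta/m$, this yields $1<288\,GE$, which is false. Hence $m<\eta/z_i\le N(z_i)$, and so $m=\lfloor E/e_i\rfloor\ge E/(2e_i)$. The display now gives
$$z_i<24\,\eta\,e_i\sqrt{G/E}.$$
Summing over the cheap pairs, we get at most $24\eta\sqrt{GE}\le\eta/2$. ∎

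### 2.2 Budget and Failure Probability of Algorithm 1

*Proof of Theorem 1.* Each value of $\rho_r$ occurs at most twice, so
$$\sum_i\frac1{\max\{\rho_r(i),\eta\}}\le2\int_0^n\frac{du}{\max\{u,\eta,1\}}=2L .$$
Thus $\sum_iw_r(i)\le3rL$, and the algorithm makes at most $3R^2L\beta+nR\le B$ pulls.

Let $\xi$ be the error of an average of $k$ independent rewards. Hoeffding's lemma gives $\mathbf E\,e^{\lambda\xi}\le e^{\lambda^2/(8k)}$. Averaging over a centred Gaussian $\lambda$ of variance $2k$ gives $\mathbf E\,e^{k\xi^2}\le\sqrt2$. Applying this conditionally in each round, we get $\mathbf E\,e^{\beta E}\le2^{nR/2}$. By Theorem 4 and Markov's inequality, the failure probability is at most $2^{nR/2}\exp(-2^{-13}\beta/G_R)$. ∎

The proof of Theorem 4 uses the rank term only as a lower bound on the weights. So the algorithm run with input $\epsilon=0$ satisfies Theorem 1 for all tolerances at once, with $L=1+\ln n$.

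## 3 The Fibonacci and Pell Laws

In this section we prove Theorem 2. We first show that the terms of a chain of large value decrease quickly.

**Lemma 6.** *Let a chain have value at least $XG_\infty$, where $X\ge1$. Write $m=d_{R+1}$ and $z_r=y_{d_r}$. Then for all $r\le R$,*
$$d_r\ge X\,d_{r+1}d_{r+2}/m\ge Xd_{r+1}\qquad\text{and}\qquad z_r\ge z_{r+1}.$$

*Proof.* We use descending induction on $r$. At step $r$ we know that $d_{r+2}\ge m$ and $z_{r+1}\ge y_m\ge\eta/m$. Hence $mz_{r+1}^2\ge f(z_{r+1})$. By (1) and the definition of $G_\infty$,
$$G_\infty f(z_r)\ \ge\ d_r\ \ge\ X\,\frac{d_{r+2}}m\,G_\infty f(z_{r+1})\ \ge\ X\,\frac{d_{r+2}}m\,d_{r+1}.$$
Both claims follow, since $f$ is strictly increasing. ∎

*Proof of Theorem 2(a).* Take a chain of value $XG_\infty$ with $X\ge1$, and put $q_r=d_r/d_{R+1}$. By Lemma 6,
$$q_{R+2}=q_{R+1}=1,\qquad q_r\ge Xq_{r+1}q_{r+2}.$$
Therefore $n\ge q_1\ge X^{a_R}$.

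For tightness, let the $j$-th arms above and below the boundary have means $\frac12\pm\frac14\sqrt{j/n}$. With $\epsilon=0$ we have $y_d^2=\Theta(d/n)$ and $G_\infty=\Theta(n)$. For $X=n^{1/a_R}$, the chain $d_r=\lceil X^{a_{R+1-r}}\rceil$ has value $\Omega(Xn)$. ∎

*Proof of Theorem 2(b).* Again take a chain of value $XG_\infty$ with $X\ge1$. By Lemma 6, $z_r\le y_n\le1\le\eta$ for all $r$. So $f(z_r)=\eta z_r$, and hence $z_r\ge d_r/(\eta G_\infty)$. With $q_r=d_r/(\eta\sqrt{G_\infty})$, formula (1) gives
$$q_r\ge Xq_{r+1}^2q_{r+2}\qquad(r\le R).$$
Using $z_{R+1}\ge\eta/d_{R+1}$ in the last term of (1) gives $q_Rq_{R+1}\ge X$ as well. Consequently
$$q_R\ge X\max\{q_{R+1}^3,\ 1/q_{R+1}\}\ge X,$$
and, if $R\ge2$,
$$q_{R-1}\ge Xq_R\,(q_Rq_{R+1})\ge X^3 .$$
The recurrence now yields $q_1\ge X^{b_R}$. On the other hand, $G_\infty\ge n/f(y_n)\ge n/\eta$, so $q_1\le\sqrt{n/\eta}$. This proves the general bound.

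On a spread instance, $x_d=\Theta(d/n)$. The condition $t\Delta_{K-t}\le K\epsilon$ gives $t=O(n\sqrt\epsilon)$, and so $\Psi=O(\sqrt\epsilon)$. Hence $y_d=\Theta(\max\{d/n,\ \epsilon n/d\})$ and $G_\infty=\Theta(1/\epsilon)$. For $X=\epsilon^{-1/(2b_R)}$, the chain $d_r=\lceil n\sqrt\epsilon\,X^{b_{R+1-r}}\rceil$ has value $\Omega(X/\epsilon)$, which matches the general bound. ∎

## 4 A Lower Bound

In this section we prove Theorem 3. We call the $n$ labels seen by the algorithm *positions*. The plan is to run the algorithm on artificial rewards and then assign the true arms to positions so that the output fails. The artificial means must stay close to the assigned ones.

An algorithm that knows the multiset of means could locate a disguised arm by noticing that some value occurs too often. Section 4.1 shows how to prevent this, and Section 4.2 applies the construction once in each round.

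### 4.1 Hiding Arms Among Other Arms

**Lemma 7.** *Consider $d\ge1$ arms, called hosts, whose means lie in an interval of length $z$, together with $m\ge1$ tokens. There are $m+d$ slots, each marked with the mean of some host, and a random placement of the hosts and tokens, one per slot, with the following properties for every slot.*

*(i) The slot receives a token with probability at most $2m/d$.*

*(ii) Let $Y$ be the difference between the slot's mark and the mean of the host it receives, with $Y=0$ if it receives a token. Then $\mathbf E\,Y^2\le8mz^2/d$.*

*Proof.* Let $d'\in(d/2,d]$ be a power of two, and choose $d'$ hosts. Split them into an upper and a lower half by their means, keep the half with the smaller range, and repeat. Each step at least halves the range. Order these hosts as $h_1,\dots,h_{d'}$ so that the nested sets are initial segments. Then the means of $h_1,\dots,h_k$ have range at most $2kz/d'$.

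Start with each of the $d$ hosts in a slot marked with its own mean, and with the tokens in $m$ slots marked with the mean of $h_1$. For $k=1,\dots,d'$, with probability $m/(m+k)$, exchange $h_k$ with a uniformly random token.

By induction, after step $k$ each of the $m+k$ slots involved so far holds a token with probability $m/(m+k)$. This proves (i).

Host $h_k$ can move only at step $k$. It moves to a given earlier slot with probability $m/((m+k-1)(m+k))\le m/k^2$, and that slot is marked with the mean of one of $h_1,\dots,h_k$. Hence
$$\mathbf E\,Y^2\le\sum_{k\le d'}\frac m{k^2}\Big(\frac{2kz}{d'}\Big)^2=\frac{4mz^2}{d'}\le\frac{8mz^2}d .\qquad∎$$

We also need a standard change of measure.

**Lemma 8.** *Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of a run in which the $s$-th pull is Bernoulli with mean $\mu_s$ and $\nu_s$ respectively. Suppose both means lie in $[1/4,3/4]$ and are determined before the pull. If $\sum_s(\mu_s-\nu_s)^2\le V$ on an event $\mathcal A$, then $\mathbb P_1(\mathcal A)\ge\mathbb P_0(\mathcal A)^2e^{-6V}$.*

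*Proof.* Let $\Lambda=d\mathbb P_0/d\mathbb P_1$. Under $\mathbb P_0$, its $s$-th factor has conditional mean
$$1+\frac{(\mu_s-\nu_s)^2}{\nu_s(1-\nu_s)}\le e^{6(\mu_s-\nu_s)^2}.$$
So $\mathbf E_0[\Lambda\exp(-6\sum_s(\mu_s-\nu_s)^2)]\le1$, and thus $\mathbf E_0[\Lambda\mathbf 1_{\mathcal A}]\le e^{6V}$. By Cauchy–Schwarz, $\mathbb P_0(\mathcal A)^2\le\mathbf E_0[\Lambda\mathbf 1_{\mathcal A}]\,\mathbb P_1(\mathcal A)$. ∎

### 4.2 The Reduction

We use two constructions of the same form. Each takes sets $P,Q$ from Definition 1 and writes $W=P\cup Q$. It draws random placements that assign every arm outside $W$ to a position and specify an artificial mean for each position in each round.

After the algorithm outputs a set $S$ of positions, we assign $W$ to the $|P|+|Q|$ vacant positions. If at least $|Q|$ of these lie in $S$, we place all of $Q$ in $S$. Otherwise we place all of $P$ outside $S$. In both cases $S$ fails under the resulting relabelling.

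The *cost* of a pull is the squared difference between its artificial mean and the mean of the arm finally assigned to its position.

**Claim 1.** *If the expected total cost is at most $V$, the algorithm fails on some relabelling with probability at least $(2\cdot n!)^{-2}e^{-12V}$.*

*Proof.* By Markov's inequality, we can fix the placements so that the total cost is at most $2V$ with probability at least $1/2$. Hence there is a relabelling such that, with probability at least $1/(2\cdot n!)$, it is the one chosen and the cost is at most $2V$. Apply Lemma 8 to this event. ∎

We will use the fact that all arms with gap at most $g$ have means in $[\theta_K-g,\theta_K+g]$.

**Claim 2.** *Against any algorithm, there is a construction with expected total cost at most $80\kappa^3B/G_\infty$.*

*Proof.* Let $d$ attain the maximum defining $G_\infty$, and let $z=y_d$. Then $z\le y_n$, since otherwise $n/f(y_n)$ would be larger. Take $W$ from Definition 1 at scale $z$. Then $|W|z^2\le\kappa f(z)=\kappa d/G_\infty$.

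If $|W|>d/2$, reserve $|W|$ fixed positions with artificial mean $\theta_K$, and let all other arms show their true means. Each pull costs at most $\kappa^2z^2\le2\kappa^3/G_\infty$.

Otherwise, take as hosts those of the $d$ arms with the smallest gaps that lie outside $W$. There are at least $d/2$ of them. Apply Lemma 7 with $|W|$ tokens. Each slot becomes a position that shows its mark throughout, and the remaining arms show their true means. The run is independent of the placement. So, given the run, each pull has expected cost at most
$$(2+8)\,\frac{|W|\,(2\kappa z)^2}{d/2}\le\frac{80\kappa^3}{G_\infty}.\qquad∎$$

**Claim 3.** *If $G_R\ge4\kappa G_\infty$, then against any $R$-round algorithm there is a construction with expected total cost at most $1280\kappa^4B/G_R$.*

*Proof.* Take a chain of value $G_R$, and write $z_r=y_{d_r}$. By Lemma 6, $d_r\ge4\kappa d_{r+1}$ for $r\le R$, and $y_n=z_1\ge\dots\ge z_{R+1}\ge\psi$. Take $W$ from Definition 1 at scale $z_{R+1}$. Since $z_{R+1}\ge\eta/d_{R+1}$, we have $|W|\le\kappa d_{R+1}$.

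For $r\le R$, let $U_r$ consist of $W$ and the $d_r$ arms with the smallest gaps, with ties broken in a fixed order. Let $U_{R+1}=W$. These sets are nested, with $U_1=[n]$ and $|U_r|\le2\kappa d_r$. The means in $U_r$ lie within $\kappa z_r$ of $\theta_K$. For $r\le R$,
$$|U_r\setminus U_{r+1}|\ge d_r-2\kappa d_{r+1}\ge d_r/2 .$$

*Placements.* For each $r\le R$, independently draw a placement $\Pi_r$ from Lemma 7, with hosts $U_r\setminus U_{r+1}$ and $|U_{r+1}|$ tokens. Let $J_1$ be the set of all positions. Given $J_r$, which has $|U_r|$ elements, identify it in increasing order with the slots of $\Pi_r$. Assign the hosts as $\Pi_r$ prescribes, and let $J_{r+1}$ be the set of positions holding tokens. The positions in $J_{R+1}$ are left for $W$.

*Artificial means.* In round $r$, a position outside $J_{r+1}$ shows the mean of its assigned arm. A position in $J_{r+1}$ shows the mark of its slot for $\Pi_{r+1}$ if $r<R$, and shows $\theta_K$ if $r=R$.

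The marks in Lemma 7 are deterministic, so the means in round $r$ depend only on $\Pi_1,\dots,\Pi_r$. Condition on $\Pi_1,\dots,\Pi_{r-1}$, the rewards before round $r$, and the algorithm's randomness. This fixes all the pulls of round $r$, and it leaves the law of $(\Pi_r,\Pi_{r+1})$ unchanged.

*Cost.* A pull in round $r$ costs nothing unless its position lies in $J_{r+1}$. By Lemma 7(i), this has conditional probability at most $8\kappa d_{r+1}/d_r$. Such a position eventually receives an arm of $U_{r+1}$. If $r<R$, both parts of Lemma 7 applied to $\Pi_{r+1}$ bound its expected cost by
$$(2+8)\,\frac{2\kappa d_{r+2}\,(2\kappa z_{r+1})^2}{d_{r+1}/2}=\frac{160\kappa^3d_{r+2}z_{r+1}^2}{d_{r+1}} .$$
If $r=R$, the cost is at most $\kappa^2z_{R+1}^2$, which obeys the same bound because $d_{R+2}=d_{R+1}$. So every pull has conditional expected cost at most
$$1280\kappa^4\,\frac{d_{r+2}z_{r+1}^2}{d_r}\le\frac{1280\kappa^4}{G_R}.$$
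Summing over the at most $B$ pulls proves the claim. ∎

*Proof of Theorem 3.* If $R=\infty$ or $G_R<4\kappa G_\infty$, combine Claims 1 and 2. Otherwise combine Claims 1 and 3. ∎

## 5 Conclusion and Future Work

We determined the optimal $R$-round error exponent up to a factor $O(R^2L)$, for every Bernoulli instance of exact top-$K$ identification with means in $[1/4,3/4]$, and for regular such instances under aggregate regret. Reacting to changes in the estimates reduces the number of rounds from logarithmic to doubly logarithmic.

Two questions remain open. First, $G_R$ can overstate the difficulty of irregular instances, and a parameter that is tight for them would have to treat the two sides of the boundary separately. Second, nearly logarithmically many rounds are needed at constant failure probability, while $O(\log\log n)$ suffice when the target probability is $e^{-\Omega(n\log\log n)}$. We do not know the trade-off between these regimes.
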